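# Worst-case network locality under asymmetric costs: a $\sqrt{\log n}$ threshold, up to $\log\log n$ factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A service is cut into $k$ components, each of $n$ sites stores one component, and every site fetches all the others. We study two worst-case objectives: the largest cost of fetching one component, called the radius, and the largest total cost paid by one site. Costs satisfy the triangle inequality but may depend on the direction.

For both objectives we give a deterministic polynomial-time $O(\sqrt{\log n}\,\log\log n)$-approximation. We also prove that a ratio $o(\sqrt{\log n}/\log\log n)$ is impossible unless NP has quasi-polynomial-time algorithms. Under the same assumption, the best ratio is not monotone in $k$. For $k=\lceil(\log n)^\alpha\rceil$ with fixed $0<\alpha<1$, it is $(\log n)^{\min(\alpha,1-\alpha)\pm o(1)}$. For $(\log n)^{1+\varepsilon}\le k\le\sqrt n$, it is $\Theta(\log^* n)$ for the radius and $O(1)$ for the site cost.

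The algorithms rest on a theorem about digraphs. If every out-degree is at least $k-1$, there are $k$ disjoint sets that every vertex reaches in $O(\sqrt{\log n}\,\log\log n)$ hops, whereas $\Omega(\sqrt{\log n/\log\log n})$ hops can be necessary. Finally, for symmetric costs and $k$ part of the input, we show that the known factor 3 for the radius is optimal unless P = NP.

*Keywords:* component placement, domatic partition, asymmetric metric, approximation algorithm, hardness of approximation

## 1. Introduction

When a service is too large for one site, its provider divides it into components and spreads copies over the network. A site that stores one component needs at least $k-1$ other sites to assemble the service. At best, these are its $k-1$ nearest neighbors. The basic question of network locality is how closely one allocation can approach this ideal at all sites together.

Leblet, Li, Simon and Yuan [1] formalized the task as the $k$-Component Multi-Site Placement Problem ($k$-CMSP). Their approximation algorithm rests on the fact that the undirected $(k-1)$-nearest graph has a 3-domatic partition of size $k$, so that every site is within three hops of every component. The argument follows an arc backwards, which requires symmetric costs.

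Their model, however, does not impose symmetry. One of the costs they propose, the number of autonomous systems on a route, depends on the direction. They also observe that the nearest-neighbor relation is better treated as a directed graph.

This paper determines, up to $\log\log n$ factors, what replaces the constant three when arcs cannot be reversed. The total cost of $k$-CMSP then becomes inapproximable within $n^{1-\varepsilon}$, already for $k=3$, unless P = NP. Two other criteria suggested in [1] remain approximable. One is a common bound on the delivery cost of each component, which we call the radius. The other is the cost of the most disadvantaged site, which measures fairness. Table 1 gives our bounds.

| Number of components | Ratio achieved | Lower bound on the ratio |
|---|---|---|
| fixed $k\ge3$ | $O(k)$ | $\Omega(k)$ |
| $k=\lceil(\log n)^\alpha\rceil$, fixed $0<\alpha<1$ | $(\log n)^{\min(\alpha,1-\alpha)+o(1)}$ | $(\log n)^{\min(\alpha,1-\alpha)-o(1)}$ |
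| $(\log n)^{1+\varepsilon}\le k\le\sqrt n$, radius only | $O(\log^*n)$ | $\Omega(\log^*n)$ |
| arbitrary $k$ | $O(\sqrt{\log n}\,\log\log n)$ | $\Omega(\sqrt{\log n}/\log\log n)$ |

Table 1: Asymmetric costs with the triangle inequality. Rows 1, 2 and 4 hold for both objectives. In row 3, fairness has ratio $O(1)$. The first lower bound assumes P ≠ NP. The others assume that NP has no quasi-polynomial-time algorithms.

The square root comes from two competing strategies. A periodic allocation along paths supplies one new component per hop and needs $O(k)$ hops. A random allocation uses the fact that, away from certain dense cores, $t$ hops reach $\Omega(tk)$ sites. These miss half of the components with probability $2^{-\Omega(tk)}$, so about $(\log n)/k$ hops suffice to halve the number of missing components everywhere. The two strategies meet near $k=\sqrt{\log n}$, and we prove that nothing does substantially better.

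The same lower-bound construction settles the radius for symmetric costs: when $k$ is part of the input, improving on the factor three is NP-hard.

Section 3 proves the lower bounds. Section 4 treats the radius, and Section 5 treats fairness.

## 2. Related Works

For symmetric costs, Ko and Rubenstein [2] obtain the factor 3 for the radius by a distributed protocol. Khuller, Saha and Sarpatwar [3] study this objective as *basic resource replication*. They give a 3-approximation and rule out ratios below 2. They rule out ratios below 3 for a variant in which each site requests its own subset of the components. To our knowledge, the gap between 2 and 3 for the basic problem has remained open.

The total cost is a special case of data placement, which has constant-factor approximations in symmetric metrics [4, 5]. The same model is studied for geo-distributed storage [6]. There, Pathegama and Cadambe [7] prove NP-hardness for every fixed $k\ge3$ and solve weighted trees exactly. Feige, Halldórsson, Kortsarz and Srinivasan [8] approximate the number of classes in a domatic partition. Here the number of classes is fixed at $k$, and the distance is relaxed.

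The closest work on asymmetric costs concerns the $p$-center problem. Its threshold is $\Theta(\log^*n)$, by Panigrahy and Vishwanathan [9] and Chuzhoy et al. [10]. That problem asks for one set of centers, whereas ours asks for $k$ disjoint sets. Our results show that disjointness raises the threshold to about $\sqrt{\log n}$. We know of no earlier guarantee for the asymmetric placement problem.

Several ideas are borrowed. Our cores play the role of the center-capturing vertices of [9]. Our layered networks follow Thomassen's device of attaching new vertices to subsets of old ones [11], and layers with rapidly growing parameters appear in [10]. The gap in Lemma 3 is known qualitatively for a constant number of colors, by Guruswami and Lee [12]. We need a size whose logarithm is nearly linear in the number of colors. We obtain it from pairwise independent functions and the usual list decoding of Label Cover.

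## 3. Problem Analysis

Let $V$ be a set of $n$ sites and let $2\le k\le n$. A *cost function* satisfies $d(u,v)\ge0$, $d(u,u)=0$ and $d(u,w)\le d(u,v)+d(v,w)$. An *allocation* is a map $\varphi:V\to[k]$. For a component $c$, put
$$d(v,c)=\min\{d(v,u):\varphi(u)=c\},\qquad C(v)=\sum_{c\in[k]}d(v,c).$$

> INSTANCE: A set $V$, a cost function $d$ and an integer $k$.
>
> RADIUS: Minimize $\max_{v,c}d(v,c)$.
>
> FAIRNESS: Minimize $\max_vC(v)$.

The objective of $k$-CMSP is $\sum_vC(v)$.

In a digraph, $\operatorname{hop}(u,v)$ is the length of a shortest directed path, and $\operatorname{hop}(v,c)$ is defined like $d(v,c)$. Write $B(v,t)=\{u:\operatorname{hop}(v,u)\le t\}$ and $N[v]=B(v,1)$. A digraph on $n$ vertices defines the cost function $\min\{\operatorname{hop},n\}$.

A *$k$-digraph* is a digraph with $|N[v]|\ge k$ for all $v$. An example is the directed $(k-1)$-nearest graph of any cost function. An allocation of radius $s$ in hops is a directed $s$-domatic partition of size $k$. Let $h(n,k)$ be the largest optimal radius, in hops, of a $k$-digraph with at most $n$ vertices. Logarithms written $\log$ are binary.

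### 3.1. Layered Networks

For a hypergraph $H=(U,E)$, write $|H|=|U|+|E|$. The *density* of $S\subseteq U$ is $|S|/|U|$.

Take hypergraphs $H_i=(U_i,E_i)$ and integers $1\le s_i\le k$, for $1\le i\le T$. A *copy of level $i$* has one group of $s_i$ vertices for each element of $U_i$. For $e\in E_i$, let $\hat e$ be the union of the corresponding groups in that copy. The *layered network* is built as follows.

1. Start with the *base*, a complete digraph on $k$ vertices.
2. Add one copy of level 1, with arcs from all its vertices to all base vertices.
3. For each copy of level $i$ and each $e\in E_i$, add a new copy of level $i+1$ if $i<T$, or a single *terminal* vertex if $i=T$. Every added vertex has arcs to all of $\hat e$.

The network has at most $(T+2)k\prod_i|H_i|$ vertices. A terminal $z$ corresponds to a sequence $e_1,\dots,e_T$, each edge being chosen in the copy attached to the previous one. For $j\le T$,
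$$B(z,j)=\{z\}\cup\hat e_T\cup\dots\cup\hat e_{T-j+1}.\tag{1}$$
We may pad the network with extra vertices that have arcs to the whole base. This affects none of the statements below.

Fix a large integer constant $A\ge3$, and define
$$m_1=8,\qquad m_{i+1}=m_i\,2^{Am_i^2+1}.$$
The largest $T$ with $m_{T+1}\le x$ is $\Omega(\log^*x)$.

**Lemma 1.**

*(a) Suppose each $H_i$ has a coloring with at least $k/s_i$ colors in which every edge contains all the colors. Then some allocation has radius 1.*

*(b) Suppose $T\le k-2$, all $s_i=1$, and every subset of $U_i$ of density at least $1/(T+2)$ contains an edge. Then every allocation has radius greater than $T$, and some terminal $z$ has $C(z)\ge(T+1)k/4$.*

*(c) Suppose $k\ge m_{T+1}$ and $s_i=\lceil k/m_i\rceil$. Suppose also that, for some distribution on $E_i$, every subset of $U_i$ of density at least $1/2$ contains a random edge with probability at least $2^{-Am_i^2}$. Then every allocation has a terminal for which at least $8k/m_{T+1}$ components are absent from $\hat e_1\cup\dots\cup\hat e_T$. In particular, the radius exceeds $T$.*

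PROOF. (a) Give the base $k$ distinct components. At level $i$, cover $[k]$ by sets of at most $s_i$ components, one set per color. Let each group store the set of its color. Every $\hat e$ then contains all components.

(b) Divide $[k]$ into $T+2$ blocks, each of size at least $\lfloor k/(T+2)\rfloor\ge k/(2T+4)$. In every copy, some block occupies a set of density at least $1/(T+2)$. Some edge therefore uses that block only.

Choose such an edge at each level, and let $z$ be the resulting terminal. By (1), $B(z,j)$ misses at least $T+1-j$ whole blocks for $0\le j\le T$. The radius thus exceeds $T$, and
$$C(z)\ge\sum_{j=0}^T(T+1-j)\frac{k}{2T+4}=\frac{(T+1)k}{4}.$$

(c) Suppose $e_1,\dots,e_{i-1}$ have been chosen, and a set $M$ of at least $8k/m_i$ components is absent from them. This holds for $i=1$.

A group in the next copy stores at most $2k/m_i\le|M|/4$ components. Hence at least half of the components of $M$ occur in at most half of the groups. Each of these is absent from a random edge with probability at least $2^{-Am_i^2}$. Some edge $e_i$ therefore misses at least $|M|2^{-Am_i^2-1}\ge8k/m_{i+1}$ components of $M$.

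At the end, at least eight components are missing, and the terminal stores only one. $\square$

**Theorem 2.** *For large $n$ and $2\le k\le n$,*
$$h(n,k)=\Omega\Big(\min\Big\{k,\frac{\log n}{k\log\log n}\Big\}\Big).$$
*In particular, $\max_kh(n,k)=\Omega(\sqrt{\log n/\log\log n})$. If $\log n\le k\le\sqrt n$, then $h(n,k)=\Omega(\log^*n)$.*

PROOF. Let $T=\min\{k-2,\lfloor c_0\log n/(k\log\log n)\rfloor\}$ for a small constant $c_0$. If $T=0$, the first bound follows from $h(n,k)\ge1$.

Otherwise, take $s_i=1$ and let $H_i$ consist of all $k$-subsets of a set of size $(T+2)k$. The network is a $k$-digraph with $2^{O(Tk\log(T+2))}\le n$ vertices, and Lemma 1(b) applies.

For the last claim, take the largest $T$ with $m_{T+1}\le\log n$. Let $H_i$ consist of all $m_i$-subsets of a set of size $2m_i$, and put $s_i=\lceil k/m_i\rceil$. The network is again a $k$-digraph. Since $|H_i|\le2^{3m_i}\le m_{i+1}/m_i$, it has at most $(T+2)k\log n\le n$ vertices. A set of density $1/2$ contains a uniformly random edge with probability at least $4^{-m_i}$, so Lemma 1(c) applies. $\square$

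### 3.2. A Coloring Gap of Small Size

We use the following form of Label Cover, which follows from the PCP theorem and parallel repetition [13, 14, 15].

There is a constant $\gamma>0$ with this property. From a 3SAT formula of size $N$ and an integer $\rho\ge1$, one can build in time $N^{O(\rho)}$ a biregular bipartite graph with sides $X,Y$ and maps $\pi_{xy}:\Sigma\to\Sigma'$ on its edges, where $|\Sigma|=7^\rho$. A labeling $\sigma$ satisfies $xy$ if $\pi_{xy}(\sigma(x))=\sigma(y)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $2^{-\gamma\rho}$ fraction.

**Lemma 3.** *Given a 3SAT formula of size $N$ and an integer $m\ge2$, one can construct a hypergraph $H$ and a distribution on its edges in time $N^{O(\log m)}2^{O(m\log^2m)}$, with the following properties.*

*(i) If the formula is satisfiable, $H$ has an $m$-coloring in which every edge contains all colors.*

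*(ii) Otherwise, every vertex set of density at least $1/m$ contains a random edge with probability at least $2^{-O(m\log^2m)}$.*

PROOF. Take a prime $p\in[m,2m]$, and take $\rho=O(\log p)$ with $2^{-\gamma\rho}\le1/(512p^6)$. Then $|\Sigma|=p^{O(1)}$.

Let $r$ be minimal with $p^{r-1}\ge|\Sigma|$, and put $\Omega=\mathbb F_p^r$. Give the labels $a\in\Sigma$ distinct vectors $v_a\in\Omega$ with first coordinate 1. The functions $g_a(\omega)=\langle v_a,\omega\rangle$ are uniform and pairwise independent on $\Omega$.

Put $\ell=\lceil2p\ln(p|\Sigma|)\rceil$. A tuple $Q\in\Omega^\ell$ is *full at $a$* if $g_a$ takes all $p$ values on it.

The vertex set of $H$ is $X\times\Omega$. A *wedge* is a triple $(x,y,x')$ in which $x$ and $x'$ are neighbors of $y$, possibly equal. A pair $Q,Q'\in\Omega^\ell$ is *valid* for this wedge if, whenever $\pi_{xy}(a)=\pi_{x'y}(a')$, either $Q$ is full at $a$ or $Q'$ is full at $a'$. Each valid pair gives an edge
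$$(\{x\}\times Q)\cup(\{x'\}\times Q').$$

A random edge is obtained by choosing $y$ uniformly, then $x$ and $x'$ independently among its neighbors, then a uniformly random valid pair. Valid pairs exist: a random tuple fails to be full at some label with probability at most $p|\Sigma|(1-1/p)^\ell<1$. There are at most $|\Omega|^{2\ell}=2^{O(p\log^2p)}$ pairs per wedge, which gives the running time.

For (i), let $\sigma$ satisfy all constraints, and color $(x,\omega)$ by $g_{\sigma(x)}(\omega)$. By validity, every edge contains all $p$ colors. Merge colors until $m$ remain.

For (ii), let $S$ have density at least $1/m\ge1/p$, and put $S_x=\{\omega:(x,\omega)\in S\}$. Call $x$ *heavy* if $S_x$ has density $\theta_x\ge1/(2p)$. At least a $1/(2p)$ fraction of $X$ is heavy. For heavy $x$, let $\Lambda(x)$ be the set of labels $a$ for which some value $c_a$ satisfies
$$\Pr_{\omega\in S_x}[g_a(\omega)=c_a]<1/(2p).$$

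These lists are short. The functions $f_a=\mathbf 1[g_a=c_a]-1/p$, for $a\in\Lambda(x)$, are orthogonal under the uniform distribution on $\Omega$. They satisfy $\|f_a\|^2\le1/p$ and $|\langle\mathbf 1_{S_x},f_a\rangle|\ge\theta_x/(2p)$. Bessel's inequality gives $|\Lambda(x)|\,\theta_x^2/(4p)\le\theta_x$, so
$$|\Lambda(x)|\le8p^2.$$

Moreover, $p|\Sigma|(1-1/(2p))^\ell<1$. Hence some tuple $Q_x\in S_x^\ell$ is full at every label outside $\Lambda(x)$.

By biregularity and the Cauchy–Schwarz inequality, both ends of a random wedge are heavy with probability at least $1/(4p^2)$. Let $\eta$ be the probability that both are heavy and that $\pi_{xy}(\Lambda(x))$ meets $\pi_{x'y}(\Lambda(x'))$.

Label each $x$ by a random element of its list. Independently, let each $y$ pick a random neighbor $x'$ and take the projection of a random element of $\Lambda(x')$. Use arbitrary labels where a list is empty or undefined. This labeling satisfies an expected fraction of at least $\eta/(64p^4)$ of the constraints. By the choice of $\rho$, we get $\eta\le1/(8p^2)$.

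Thus, with probability at least $1/(8p^2)$, both ends are heavy and their projected lists are disjoint. The pair $Q_x,Q_{x'}$ is then valid, and its edge lies in $S$. So $S$ contains a random edge with probability at least $|\Omega|^{-2\ell}/(8p^2)$. $\square$

We fix the constant $A$ of Section 3.1 so that the probability in (ii) is at least $2^{-Am^2}$.

### 3.3. Hardness of Approximation

**Theorem 4.** *Unless P = NP, no polynomial-time algorithm achieves any of the following ratios.*

*(a) A ratio below 3 for RADIUS with symmetric costs, when $k$ is part of the input. This holds even for hop distances in undirected graphs.*

*(b) For fixed $k\ge3$, a ratio below $k-1$ for RADIUS, or below $(k-1)/4$ for FAIRNESS.*

*(c) A ratio $n^{1-\varepsilon}$ for $k$-CMSP with $k=3$, for any fixed $\varepsilon>0$.*

*Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$, the following ratios are also impossible, for some absolute constant $c_0>0$.*

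*(d) A ratio $c_0\sqrt{\log n}/\log\log n$ for RADIUS or FAIRNESS.*

*(e) A ratio $(\log n)^{\min(\alpha,1-\alpha)-\varepsilon}$ for RADIUS or FAIRNESS with $k=\lceil(\log n)^\alpha\rceil$, for fixed $0<\alpha<1$ and $\varepsilon>0$.*

*(f) A ratio $c_0\log^*n$ for RADIUS with $k=k(n)$, for any polynomial-time computable function with $\log n\le k(n)\le\sqrt n$.*

*Parts (b)–(f) concern asymmetric costs.*

PROOF. All hypergraphs below come from Lemma 3, applied to the same formula of size $N$.

(a) Take $T=2$, and use $m=m_i$ for $H_i$. Put $k=m_3|E_2|$ and $s_i=\lceil k/m_i\rceil$, and forget the directions of the arcs. The $m_i$ are constants, so the graph has polynomial size. If the formula is satisfiable, Lemma 1(a) gives radius 1.

Otherwise, Lemma 1(c) gives a terminal $z$ with at least $8|E_2|$ components absent from $\hat e_1\cup\hat e_2$. The only other vertices within two undirected hops of $z$ are terminals attached to the same copy of level 2. There are at most $|E_2|$ of these, including $z$. Some component is therefore at least three hops away.

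(b) Take $m=k$, $s_i=1$ and $T=k-2$. The size is polynomial for fixed $k$. A satisfiable formula gives radius 1 and site costs below $k$. By Lemma 1(b), an unsatisfiable one gives radius at least $T+1$ and a site cost of at least $(T+1)k/4$.

(c) Use the network of (b) with $k=3$ and $T=1$, and replace each terminal by $Z$ copies. Arcs from level 1 to the base cost $Z$, and all other arcs cost 1. Let $d$ be the shortest-path cost, truncated at $Z$.

A satisfiable formula gives total cost at most $2Z|H_1|+6$. Otherwise, some edge stores a single component, and each of its $Z$ terminals pays at least $Z$. Since $n\le Z|H_1|+3$, it suffices to take for $Z$ a large constant power of $|H_1|$.

(d) and (e) Use the construction of (b) with any $k\ge\log N$ and $1\le T\le k-2$. It has at most $2^{c_1Tk\log^2k}$ vertices, for an absolute constant $c_1$, and is built in time polynomial in this bound. The gap is at least $(T+1)/4$ for both objectives.

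For (d), take $k=\lceil\log N\rceil$ and $T=k-2$. Pad to $n=2^{\lceil c_1k^2\log^2k\rceil}$ vertices. Then $T=\Theta(\sqrt{\log n}/\log\log n)$.

For (e), take $n=2^{\lceil(\log N)^{1/\alpha}\rceil}$ and $k=\lceil(\log n)^\alpha\rceil$. Put
$$T=\min\Big\{k-2,\Big\lfloor\frac{\log n}{c_1k\log^2k}\Big\rfloor\Big\}=(\log n)^{\min(\alpha,1-\alpha)-o(1)},$$
and pad to $n$ vertices. In both cases $n$ is quasi-polynomial in $N$.

(f) Take $n=2^{\lceil\log^2N\rceil}$ and the largest $T$ with $m_{T+1}\le\log N$. Then $T=\Omega(\log^*n)$. Use $m=m_i$ for $H_i$, and put $s_i=\lceil k/m_i\rceil$.

We have $\log\prod_i|H_i|=O(\log N\log\log N)$, so the network has at most $n$ vertices for large $N$. Pad it to $n$. By Lemma 1(a) and (c), the optimal radius is 1 if the formula is satisfiable, and greater than $T$ otherwise. $\square$

## 4. Approximation Algorithm

We first show that every vertex either lies close to a dense core or has a ball of linear growth. We use a theorem of Chvátal and Szemerédi [16]: a loopless digraph with $\nu$ vertices and minimum out-degree $\delta\ge1$ has a directed cycle of length at most $2\nu/(\delta+1)$.

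**Lemma 5.** *Given a $q$-digraph and an even integer $t\ge2$, one can find in polynomial time disjoint sets of $q$ vertices, called cores, and divide the vertices into near and far ones, so that the following hold.*

*(i) Any two vertices of a core are within $2t$ hops of each other, in both directions.*

*(ii) Each near vertex $v$ is assigned to a core contained in $B(v,4t)$. Core vertices are near and are assigned to their own core.*

*(iii) For each far vertex $v$, the ball $B(v,t)$ meets no core and has at least $tq/8$ vertices.*

PROOF. Let
$$R(u)=\{x:\operatorname{hop}(u,x)\le t\text{ and }\operatorname{hop}(x,u)\le t\}.$$
Call $u$ *central* if $|R(u)|\ge q$. Scan the central vertices. Whenever $R(u)$ is disjoint from the existing cores, make $q$ of its vertices a new core. This gives (i), and every central vertex reaches a core vertex within $t$ hops.

Call $v$ near if $B(v,2t)$ meets a core. Assign it to such a core, its own if it has one. This gives (ii).

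Let $v$ be far. Then $B(v,t)$ contains no core vertex and no central vertex. Each $x\in B(v,t)$ has $|R(x)|<q\le|N[x]|$, so it has an out-neighbor $x'$ with $\operatorname{hop}(x',x)>t$. Draw an auxiliary arc from $x$ to every $y\in N[x']$. There are at least $q$ such arcs, and each satisfies
$$\operatorname{hop}(x,y)\le2,\qquad\operatorname{hop}(y,x)\ge t.$$
Consequently, every cycle of auxiliary arcs has length greater than $t/2$.

Let $S_0=\{v\},S_1,\dots,S_{t/2}$ be the breadth-first layers from $v$ along auxiliary arcs. They all lie in $B(v,t)$. If $S_1,\dots,S_{t/2}$ each have at least $q/2$ vertices, we are done.

Otherwise $|S_i|<q/2$ for some $1\le i\le t/2$. The auxiliary digraph induced on $S_0\cup\dots\cup S_{i-1}$ then has minimum out-degree greater than $q/2$. If it has $\nu$ vertices, it has a cycle of length at most $4\nu/q$. Therefore $\nu\ge tq/8$. $\square$

The cores receive all $k$ components directly. The other vertices are treated in phases. In each phase, a fresh set of vertices chooses among the components that they still lack. Phase $i$ has two parameters: the number $w_i$ of fresh vertices available in each far ball, and the factor $y_i$ by which the number of missing components should fall.

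**Algorithm 1: Allocation in phases**

1. Let $t$ be the smallest even integer with $tk\ge16\sum_{i=1}^Pw_i$.
2. Apply Lemma 5 with $q=k$, and give each core $k$ distinct components.
3. Choose disjoint sets $W_1,\dots,W_P$ outside the cores, with $|W_i\cap B(v,t)|\ge w_i$ for all $i$ and all far $v$.
4. For $i=1,\dots,P$:
   - For all $u\in W_i$, compute the set $M(u)$ of components absent from $B(u,(3+i)t)$.
   - Then give each $u\in W_i$ with $M(u)\ne\emptyset$ a component of $M(u)$, chosen as in the proof of Lemma 6.
5. Give arbitrary components to the remaining vertices.

**Lemma 6.** *Consider a $k$-digraph with at most $n$ vertices. Let $P\le n$ and $y_1,\dots,y_P\ge2$, and put $\mu_0=k$ and $\mu_i=\mu_{i-1}/y_i$. Suppose the integers $w_i$ satisfy*
$$w_i\ge4y_i\ln n,\qquad w_i\ge2\mu_{i-1}\ln(ey_i).\tag{2}$$
*Then Algorithm 1 can be carried out deterministically, in time polynomial in $n$ and $t$, so that after phase $i$ every ball $B(v,(4+i)t)$ misses at most $\mu_i$ components.*

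PROOF. For line 3, put each non-core vertex independently into at most one of the sets, choosing $W_i$ with probability $16w_i/(tk)$. For far $v$, let $X_{v,i}=|W_i\cap B(v,t)|$. Lemma 5(iii) and $w_i\ge8\ln n$ give
$$\mathbb E\,2^{w_i-X_{v,i}}\le2^{w_i}\Big(1-\frac{8w_i}{tk}\Big)^{tk/8}\le(2/e)^{w_i}<n^{-2}.$$
The sum over all $v$ and $i$ has expectation below 1. The method of conditional expectations [17] finds sets for which this sum is below 1. Then $X_{v,i}\ge w_i$ for all far $v$ and all $i$.

We prove the main claim by induction on $i$. It is trivial for $i=0$, and near vertices miss nothing after line 2. Consider phase $i$, and write $\mu=\mu_{i-1}$, $y=y_i$, $w=w_i$ and $j=\lceil\mu/y\rceil$.

For a far vertex $v$, let $M^*(v)$ be the set of components absent from $B(v,(4+i)t)$ before the phase. For every $u\in W_i\cap B(v,t)$,
$$M^*(v)\subseteq M(u),\qquad|M(u)|\le\mu.$$

Let each $u$ choose independently and uniformly from $M(u)$. Call a pair $(v,J)$ *bad* if $v$ is far, $J$ is a $j$-subset of $M^*(v)$, and no vertex of $W_i\cap B(v,t)$ chooses a component of $J$.

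For each $v$ there are at most $(e\mu/j)^j\le(ey)^j$ candidates $J$. Each is bad with probability at most $e^{-wj/\mu}$. By (2), the expected number of bad pairs is at most
$$n\,(ey)^je^{-wj/\mu}\le n\,e^{-wj/(2\mu)}\le n\,e^{-w/(2y)}<1.$$
If there is no bad pair, every ball misses at most $j-1<\mu/y$ components.

Conditional expectations again make the choices deterministic. After some choices are fixed, vertex $v$ contributes
$$\binom{b_v}{j}\prod_u\Big(1-\frac{j}{|M(u)|}\Big)$$
to the expectation. Here $b_v$ counts the components of $M^*(v)$ not yet chosen in $B(v,t)$, and the product runs over the undecided vertices of $W_i\cap B(v,t)$. The contribution is zero if $b_v<j$. This quantity is computable in polynomial time. $\square$

**Theorem 7.** *For a $k$-digraph with at most $n$ vertices, allocations with the following radii, in hops, can be found in deterministic polynomial time.*

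*(a) Radius at most $2k-2$.*

*(b) Radius $O\big((1+\frac{\log n}{k})\log^2k\big)$.*

*(c) Radius $O(\log^*n)$, if $k\ge(\log n)^{1+\varepsilon}$ for a fixed $\varepsilon>0$. In this case, also $\sum_c\operatorname{hop}(v,c)=O(k)$ for every $v$. The constants depend on $\varepsilon$.*

*In particular, radius $O(\sqrt{\log n}\,\log\log n)$ is attained for every $k$.*

PROOF. (a) In each sink strong component, grow a simple path until it cannot be extended. Its last vertex has at least $k-1$ out-neighbors on the path, which gives a cycle of length at least $k$. Each cycle vertex takes its successor on that cycle. Every other vertex takes as successor the next vertex on a shortest path to these cycles.

Delete one arc from each cycle. The remaining successor arcs form a forest directed towards its roots. Allocate components so that they increase by 1 modulo $k$ along every forest arc.

Follow the successors from any vertex for $2k-2$ steps. If the walk uses a deleted arc twice, it contains $k$ consecutive vertices joined by forest arcs. If it uses one at most once, the same holds because the walk has $2k-1$ vertices. These $k$ vertices store all components.

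(b) Apply Lemma 6 with $P=\lfloor\log k\rfloor+1$, $y_i=2$ and $w_i=4k+\lceil8\ln n\rceil$. Then (2) holds and $\mu_P<1$. The radius is at most $(4+P)t$, where $t=O(P(1+(\log n)/k))$.

(c) By (a), we may assume that $k$ exceeds any given constant depending on $\varepsilon$. Put $\beta=\varepsilon/(2+2\varepsilon)$ and $Y=\lceil k^\beta\rceil$. Define successively
$$a_i=\frac{k}{2^{i-1}\mu_{i-1}},\qquad y_i=\min\{2^{a_i+1},Y\},\qquad w_i=\Big\lceil\frac{10k}{2^i}\Big\rceil.$$

We have $a_1=1$ and $a_{i+1}=a_iy_i/2\ge a_i$. As long as $y_i<Y$, we also have $a_{i+1}\ge2^{a_i}$. So $y_i=Y$ after $\log^*k+O(1)$ phases, and $\lfloor1/\beta\rfloor+1$ further phases bring $\mu_i$ below 1. Thus $P=O(\log^*k)$ and $t=O(1)$.

For the second condition in (2), use $a_i\ge1$:
$$w_i\ge5a_i\mu_{i-1}\ge2\mu_{i-1}\big(1+(a_i+1)\ln2\big)\ge2\mu_{i-1}\ln(ey_i).$$
For the first, note that $\ln n\le k^{1-2\beta}$. For large $k$ this gives
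$$4y_i\ln n\le8k^{1-\beta}\le10k/2^P\le w_i.$$

Lemma 6 now gives radius $(4+P)t=O(\log^*n)$. Since $\mu_i\le k/2^i$, it also gives
$$\sum_c\operatorname{hop}(v,c)\le4tk+t\sum_{i\ge0}\mu_i\le6tk.$$

For the final claim, use (a) when $k\le\sqrt{\log n}\,\log\log n$, use (c) when $k\ge\log^2n$, and use (b) in between. $\square$

**Corollary 8.** *Under its stated condition on $k$, each radius bound of Theorem 7 is a polynomial-time approximation ratio for RADIUS.*

PROOF. Let $r^*$ be the largest arc cost in the directed $(k-1)$-nearest graph. Every site needs $k-1$ other sites, so the optimum is at least $r^*$. By the triangle inequality, an allocation of radius $s$ in hops has radius at most $sr^*$ in cost. $\square$

## 5. An Algorithm Addressing Fairness

Corollary 8 does not immediately give the same ratio for FAIRNESS. A site may have almost $k$ very close neighbors and a few distant ones. It can then afford to fetch only a few components from far away.

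We therefore work with cores of about $2k/3$ sites. Each core is completed from its own surroundings as far as possible. We arrange that the components it still lacks are stored in the next core that it reaches.

**Theorem 9.** *FAIRNESS has a deterministic polynomial-time approximation algorithm with ratio*
$$O\Big(\min\Big\{k,\ \Big(1+\frac{\log n}{k}\Big)\log^2k\Big\}\Big).$$
*If $k\ge(\log n)^{1+\varepsilon}$ for a fixed $\varepsilon>0$, ratio $O(1)$ is attained. In particular, ratio $O(\sqrt{\log n}\,\log\log n)$ is attained for every $k$.*

PROOF. Let $\lambda\ge1$ be such that, in every $k$-digraph with at most $2n$ vertices, we can find an allocation with $\sum_c\operatorname{hop}(v,c)\le\lambda k$ for all $v$. We obtain ratio $O(\lambda)$, and Theorem 7 then gives all the claims.

Let $L(v)$ be the sum of the $k$ smallest values of $d(v,\cdot)$, including $d(v,v)$. Then $L=\max_vL(v)$ is a lower bound on the optimum. Put
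$$b=\lfloor k/3\rfloor,\qquad q=k-b,\qquad t=24,\qquad r=3tL/k.$$

In the directed $(q-1)$-nearest graph $G$, every arc costs at most $L/(b+1)\le3L/k$. So $t$ hops in $G$ cost at most $r$. Apply Lemma 5 to $G$. Every far site $v$ has $|B(v,t)|\ge3q\ge2k$. All balls below are taken in $G$.

*Step 1: reserving sites.* For each core $K$, fix a site $u_K\in K$ and start with $A_K=K$. Scan the sites outside $K$ in increasing order of $d(u_K,\cdot)$. Add the current site to $A_K$ as long as $|A_K|<k$ and the site is near and assigned to $K$. If the scan stops with $|A_K|<k$, call the site where it stopped the *exit* $x_K$.

The sets $A_K$ are disjoint, and we call their sites *reserved*. At least $k-q$ of the $k$ sites nearest to $u_K$ lie outside $K$. Hence
$$\sum_{x\in A_K\setminus K}d(u_K,x)+(k-|A_K|)\,d(u_K,x_K)\le L,\tag{3}$$
where the second term is omitted if there is no exit.

Call a site $x$ *regular* if it is unreserved and $B(x,t)$ contains at least $k$ unreserved sites. Every irregular site $x$ has a core $\kappa(x)$ all of whose sites are within cost $5r$ of $x$:

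- If $x$ is near, take its assigned core.
- If $x$ is far, then $B(x,t)$ contains more than $k$ reserved sites. These belong to at least two sets $A_K$, so at least two cores qualify. Take one of them.

*Step 2: allocating the unreserved sites.* Form a digraph $D$ on the unreserved sites and $k$ dummy vertices, with the following arcs.

- The dummies form a complete digraph.
- A regular site $x$ has arcs to $k-1$ other unreserved sites of $B(x,t)$.
- An irregular unreserved site $x$ has arcs to all of $N_D[x_{\kappa(x)}]\setminus\{x\}$ if $\kappa(x)$ has a regular exit. Otherwise it has arcs to all dummies.

This is a $k$-digraph with at most $2n$ vertices. Find an allocation with $\sum_c\operatorname{hop}_D(x,c)\le\lambda k$ for all $x$, and keep it on the unreserved sites. Every arc leaving a regular site ends at a real site and costs at most $r$.

*Step 3: allocating the reserved sites.* For a core $K$ with an exit, we define a successor core $K'\ne K$ as follows.

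If $x_K$ is irregular, it is either assigned to another core or far. In both cases Step 1 gives a core $K'\ne K$ whose sites are all within cost $5r$ of $x_K$.

If $x_K$ is regular, let $j$ be the least number of hops in $D$ from $x_K$ to an irregular site $y$ with $\kappa(y)\ne K$. Put $K'=\kappa(y)$. If no such site is reachable, put $j=\infty$ and leave $K'$ undefined.

For a regular exit, every shortest path from $x_K$ of length at most $j$ uses only arcs that leave regular sites. Indeed, it never leaves an irregular site $z$ with $\kappa(z)=K$, because those arcs return to $N_D[x_K]$. Other irregular sites are at least $j$ hops away, and dummies can be entered only through them. So, for each component $c$, one of the following holds:

- $\operatorname{hop}_D(x_K,c)\le j$, and then $d(x_K,c)\le r\operatorname{hop}_D(x_K,c)$.
- $\operatorname{hop}_D(x_K,c)>j$, and then every site of $K'$ is within cost $r(\operatorname{hop}_D(x_K,c)+5)$ of $x_K$.

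Each core has at most one successor. We can therefore choose $\chi(K)\in\{1,2,3\}$ with $\chi(K)\ne\chi(K')$ whenever $K'$ is defined. Fix disjoint sets $I_1,I_2,I_3$ of $b$ components each. Give $K$ the $q$ components outside $I_{\chi(K)}$, and give the sites of $A_K\setminus K$ distinct components of $I_{\chi(K)}$.

A component $c$ absent from $A_K$ lies in $I_{\chi(K)}$, so it is stored in $K'$ whenever $K'$ is defined. Consequently,
$$d(x_K,c)\le r\big(\operatorname{hop}_D(x_K,c)+5\big),\tag{4}$$
where the hop term is read as zero for an irregular exit.

*Step 4: bounding the costs.* The site $u_K$ pays at most $2r$ for each component stored in $K$. With (3) and (4), this gives
$$C(u_K)\le2rk+L+rk(\lambda+5)=O(\lambda L).$$

An irregular site $x$ has $C(x)\le5rk+C(u_{\kappa(x)})=O(\lambda L)$.

Finally, let $x$ be regular, and let $y$ be an irregular site at the least number of hops from $x$ in $D$. A component that is no more hops away than $y$ costs at most $r\operatorname{hop}_D(x,c)$. Any other component costs at most $r\operatorname{hop}_D(x,c)+d(y,c)$. Thus
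$$C(x)\le r\lambda k+C(y)=O(\lambda L).$$
If no irregular site is reachable, the same bound holds without the term $C(y)$. $\square$

## 6. Summary and Conclusions

We have determined the approximability of worst-case component placement under asymmetric costs with the triangle inequality, up to $\log\log n$ factors and assuming that NP has no quasi-polynomial-time algorithms. For both the radius and the largest site cost, the threshold is $(\log n)^{1/2\pm o(1)}$, and it is reached with about $\sqrt{\log n}$ components.

Independently of any complexity assumption, the three hops that suffice in an undirected nearest-neighbor graph become $(\log n)^{1/2\pm o(1)}$ hops in the worst directed one. For symmetric costs and unrestricted $k$, the factor three for the radius is optimal unless P = NP.

Some questions remain. Our upper and lower bounds on the approximation ratio differ by a factor $O((\log\log n)^2)$, and the exact order of $\max_kh(n,k)$ is open. The symmetric reduction uses polynomially many components, so it does not settle the radius for fixed $k$. Finally, our results do not improve the known ratios for the total cost of $k$-CMSP under symmetric costs.

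## References

[1] J. Leblet, Z. Li, G. Simon, and D. Yuan, "Optimal network locality in distributed virtualized data-centers," *Computer Communications*, vol. 34, no. 16, pp. 1968–1979, 2011.

[2] B.-J. Ko and D. Rubenstein, "Distributed self-stabilizing placement of replicated resources in emerging networks," *IEEE/ACM Transactions on Networking*, vol. 13, no. 3, 2005.

[3] S. Khuller, B. Saha, and K. K. Sarpatwar, "New approximation results for resource replication problems," in *Proc. APPROX*, 2012. Journal version: *Algorithmica*, doi:10.1007/s00453-015-9978-9.

[4] I. Baev, R. Rajaraman, and C. Swamy, "Approximation algorithms for data placement problems," *SIAM J. Comput.*, vol. 38, no. 4, 2008.

[5] S. R. Etesami, "An improved $(1+2e)$-approximation algorithm for metric data placement," arXiv:2611.13224, 2026.

[6] S. Acharya, P. V. Kumar, and V. R. Cadambe, "On existence of latency optimal uncoded storage schemes in geo-distributed data storage systems," in *Proc. IEEE ISIT*, 2024.

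[7] M. Pathegama and V. R. Cadambe, "Latency-optimal geo-distributed storage over structured networks," arXiv:2609.05229, 2026.

[8] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan, "Approximating the domatic number," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[9] R. Panigrahy and S. Vishwanathan, "An $O(\log^*n)$ approximation algorithm for the asymmetric $p$-center problem," *J. Algorithms*, vol. 27, no. 2, 1998.

[10] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, and J. Naor, "Asymmetric $k$-center is $\log^*n$-hard to approximate," *J. ACM*, vol. 52, no. 4, 2005.

[11] C. Thomassen, "Even cycles in directed graphs," *European J. Combin.*, vol. 6, 1985.

[12] V. Guruswami and E. Lee, "Strong inapproximability results on balanced rainbow-colorable hypergraphs," *Combinatorica*, vol. 38, 2018.

[13] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, 1998.

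[14] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, 1998.

[15] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[16] V. Chvátal and E. Szemerédi, "Short cycles in directed graphs," *J. Combin. Theory Ser. B*, vol. 35, 1983.

[17] P. Raghavan, "Probabilistic construction of deterministic algorithms: approximating packing integer programs," *J. Comput. System Sci.*, vol. 37, no. 2, 1988.
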